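# OPTIMAL PORTFOLIOS WITHOUT BANKRUPTCY: A COMPLEXITY DICHOTOMY FOR SMOOTH UTILITY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor trades a bond and one stock with independent, finitely valued returns, and must keep wealth positive. The utility function $u$ is fixed, the market is the input, and the maximum expected utility is wanted to a given number of binary digits. A dichotomy is proved for all $C^3$ utilities with $u'>0>u''$ that can be evaluated in polynomial time and have at most polynomial growth at zero. For logarithmic and power utilities the problem takes polynomial time. For every other such utility it is PSPACE-complete under Turing reductions, even with at most five outcomes per period. In complete markets, Pliska's martingale method solves the same problem with a #P oracle. Hence incomplete markets cannot be reduced to complete ones in polynomial time unless $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P}$. The lower bound concerns high accuracy, and it uses returns that are not identically distributed.

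## 1. Introduction

Multiperiod portfolio problems are known to simplify in two circumstances. The first is a special form of preferences. With independent returns, logarithmic and power utilities split the problem into one-period problems (Mossin, 1968; Samuelson, 1969). Unconstrained mean-variance analysis has a similar explicit solution (Li and Ng, 2000).

The second is completeness of the market. Pliska (1984) showed that one can then optimize the terminal wealth state by state and search for a single multiplier. He suggested that this method might make expected utility as easy to use as mean-variance analysis, and he asked for extensions to other utility functions and to incomplete markets. The duality theory was extended by He and Pearson (1991), Karatzas, Lehoczky, Shreve, and Xu (1991), and Kramkov and Schachermayer (1999). That theory identifies a least favorable completion of the market, but it does not bound the work needed to find one.

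Several lower bounds are known for neighboring problems. Dyer and Stougie (2006) proved PSPACE-hardness for multistage stochastic programs whose probabilities depend on earlier decisions. Haase and Kiefer (2015) proved it for the probability of meeting a budget in a Markov decision process. Among convex problems, #P-hardness is known for two-stage linear programs (Hanasusanto, Kuhn, and Wiesemann, 2016; Buchheim, 2026) and for inventory control (Halman et al., 2009). Closest to the present setting, Bhattacharyya et al. (2023) proved it for the total variation distance between product distributions. This distance is a value of the dual functional for the utility $\min(x,1)$ in a binomial market. None of these results covers a prescribed smooth, strictly concave utility.

It is shown here that, when bankruptcy is prohibited, every such utility gives a PSPACE-hard problem unless its relative risk aversion is constant. Apart from a growth condition at zero, it suffices that relative risk aversion take different positive values at two points near which $u$ is $C^3$. Thus, within this class, the classical tractable utilities are the only ones unless $\mathrm P=\mathrm{PSPACE}$. In particular, Pliska's exponential utility becomes hard once one restores the solvency condition of Harrison and Pliska (1981), which he set aside.

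The difficulty is that a fixed smooth utility offers no place to store a combinatorial instance. Value functions inherit bounds on relative risk aversion (Kramkov and Sîrbu, 2006), so in general they cannot be made to resemble piecewise linear functions. Instead, one period is used to create a jump in the second derivative of the value function. Further periods copy this jump into a pattern of small oscillations. Others make the optimal position act as a logical gate at exponentially many wealth levels at once.

Four familiar ideas are used along the way. A rare crash acts as a borrowing constraint (Liu, Longstaff, and Pan, 2003). A constraint changes the curvature of a value function where it starts to bind (see Carroll, Holm, and Kimball, 2021). Small risks can be analyzed by second order expansion (Samuelson, 1970). Finally, quantified subset sum is PSPACE-hard (see Travers, 2006).

Section 2 formulates the problem. Section 3 states the main results and reduces them to a construction, which is carried out in Section 4. Section 5 gives the upper bounds, including the one for complete markets. Section 6 treats exponential utility, and Section 7 describes what remains open.

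## 2. Formulation and Preliminaries

A *market* consists of a bond with constant price and a stock with independent returns $R_1,\dots,R_T$. Each $R_t$ takes finitely many rational values greater than $-1$, at least one of each sign, with positive rational probabilities. These numbers are listed in binary. The market is free of arbitrage, and it is complete exactly when each $R_t$ takes two values.

A strategy chooses the fraction $\pi_t\in\mathbb R$ of wealth held in the stock as a function of $R_1,\dots,R_{t-1}$. Wealth evolves by $X_0=x$ and $X_t=X_{t-1}(1+\pi_tR_t)$. The strategy is *admissible* if wealth is always positive. Let $V(x)$ be the supremum of $Eu(X_T)$ over admissible strategies. For a fixed $u$, the problem is:

**(1)** Given a market, a rational $x>0$, and an integer $\ell$ written in unary, find a multiple of $2^{-\ell}$ that is within $2^{-\ell}$ of $V(x)$.

The *long-only* problem is the same with $0\le\pi_t\le1$, and its value is denoted $V^\circ(x)$.

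A problem is *PSPACE-hard* if everything decidable in polynomial space is decidable in polynomial time with an oracle for it. It is *PSPACE-complete* if it can also be solved in polynomial space. A #P oracle adds exponentially many integers, each computable in polynomial time. One has $\mathrm P^{\#\mathrm P}\subseteq\mathrm{PSPACE}$, and the inclusion is believed to be strict. The word "poly" stands for a polynomial in the input length. The utility is *efficiently computable* if $u(x)$ can be found within $2^{-\ell}$ in time polynomial in $\ell$ and the length of $x$.

Part (i) of the following is in force throughout. Part (ii) is used only for lower bounds.

**(2) Assumption.**

(i) $u:(0,\infty)\to\mathbb R$ is concave and nondecreasing, and $u(x)\ge-Cx^{-C}$ on $(0,1]$ for some $C>0$.

(ii) There are points $0<y_1<y_2$, near each of which $u$ is $C^3$ with $u'>0>u''$, at which the relative risk aversion $r(y)=-yu''(y)/u'(y)$ takes different values.

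By continuity, $y_1$ and $y_2$ may be taken to be rational.

Any nonnegative wealth process is bounded by $Gx$, where
$$G=\prod_t\Big(1+\frac{\max|R_t|}{\min\{\max R_t,\,-\min R_t\}}\Big)\le2^{\rm poly}.$$
By (2i), $|u|\le 2^{\rm poly}$ at positive rationals of polynomial length. If an amount $\theta x$ is set aside in the bond, concavity gives

**(3)** $\qquad Eu(\theta x+(1-\theta)X_T)\ge Eu(X_T)-\theta\,[u(Gx)-u(x)].$

The next lemma permits the lower bound to be proved for the long-only problem.

**(4) Lemma.** Given $x$, $\ell$, and a market with $ER_t\ge0$ for all $t$, one can compute in polynomial time a market with one more outcome per period whose value $V(x)$ is within $2^{-\ell}$ of the original $V^\circ(x)$.

*Proof.* Independently in each period, let the new return be $R_t/2$ with probability $1-\delta$ and $-1/2$, a crash, with probability $\delta$. Let $G$ refer to the new market. It does not depend on $\delta$. Write the fraction held in the new stock as $2\pi_t$, so that admissibility forces $\pi_t<1$.

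Conditionally on there being no crash, such a strategy is a strategy in the original market. Its conditional expected utility is at most $V^\circ(x)$. This follows by backward induction: the long-only value functions are concave and nondecreasing, so by Jensen's inequality a negative $\pi_t$ does no better than zero. Since $V^\circ(x)\ge u(x)$,
$$V(x)\le V^\circ(x)+T\delta\,[u(Gx)-u(x)].$$

Conversely, set aside $\theta x$, follow an optimal long-only strategy scaled by $1-\theta$, and stop trading after a crash. Wealth stays at least $\theta x$, so (3) gives
$$V(x)\ge V^\circ(x)-\theta\,[u(Gx)-u(x)]-T\delta\,[u(Gx)-u(\theta x)].$$
It suffices to choose first $\theta$ and then $\delta$ of the form $2^{-\rm poly}$. ∎

A period with small returns will be approximated by an operator on convex functions. Fix an integer $\Gamma>1$. Let $\mathcal K$ be the class of $C^1$ functions on $\mathbb R$ whose derivatives have all difference quotients in $[1/\Gamma,\Gamma]$. A *step* is a pair $(\xi,c)$, where $c\ge0$ and $\xi$ is a nonconstant, finitely valued random variable with mean zero. It acts by

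**(5)** $\qquad H\phi(x)=\min_{0\le h\le1}\{E\phi(x+h\xi)-ch\}.$

A *program* is a finite sequence of steps with rational data. Note that $H$ commutes with translations and with the addition of constants. Moreover, $H\phi(x)$ involves $\phi$ only within distance $\max|\xi|$ of $x$.

**(6) Lemma.** Let $\phi\in\mathcal K$, $g=\phi'$, and $\Psi(x,h)=E[\xi g(x+h\xi)]$.

(a) $H\phi\in\mathcal K$.

(b) The difference quotients of $\Psi$ in $h$ lie between $E\xi^2/\Gamma$ and $\Gamma E\xi^2$. The minimizer in (5) is $h=1$ if $\Psi(x,1)\le c$. Otherwise it is the root of $\Psi(x,h)=c$ in $[0,1)$.

(c) At the minimizer, $(H\phi)'(x)=Eg(x+h\xi)$.

*Proof.* One has $E(x+h\xi)^2=x^2+h^2E\xi^2$. Hence $E\phi(x+h\xi)-x^2/(2\Gamma)$ is jointly convex, while $E\phi(x+h\xi)-\Gamma x^2/2$ is concave in $x$. After minimization, $H\phi-x^2/(2\Gamma)$ is convex and $H\phi-\Gamma x^2/2$ is concave. This gives (a).

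The bounds in (b) follow from those on $g$. The objective has derivative $\Psi-c$ in $h$, and $\Psi(x,0)=0\le c$, which gives the rest of (b).

For (c), freeze $h$ at the minimizer for $x$. The objective is then a differentiable majorant of $H\phi$ that touches it at $x$. ∎

In particular, the choice $c=\Gamma E\xi^2$ makes $h=1$ everywhere. Thus any *averaging* $g\mapsto Eg(\cdot+\zeta)$ is carried out by a step with $\xi=\zeta-E\zeta$, followed by a translation.

## 3. Main Results

**(7) Theorem.** Under Assumption (2), problem (1) is PSPACE-hard, even when each return takes at most five values. The long-only problem is PSPACE-hard when each return takes at most four values.

No computability assumption on $u$ is needed here. Constant relative risk aversion characterizes logarithmic and power utilities, so Theorem (7) and Proposition (20) below give the following.

**(8) Corollary.** Suppose $u$ satisfies (2i), is efficiently computable, and is $C^3$ with $u'>0>u''$ on $(0,\infty)$. If $u$ is a logarithmic or power utility, up to a positive affine transformation, then (1) can be solved in polynomial time. Otherwise (1) is PSPACE-complete.

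The proof of Theorem (7) has three ingredients. The first is a single period whose value function has a jump in curvature. Put $x_0=(y_1+y_2)/2$. Let the return be $y_i/x_0-1$ with probability $q_i$, where $q_1u'(y_1)=q_2u'(y_2)$. Then $q_2>q_1$, so the mean return is positive. The $q_i$ will be rounded to rationals later. Let $U_0$ be the long-only value function of this period, and put $B=\sum q_iy_iu'(y_i)$.

**(9) Lemma.** There are distinct positive numbers $\gamma_-$ and $\gamma_+$ such that, as $z\to0$,
$$U_0(x_0(1+z))=U_0(x_0)+B\,[z-\phi_0(z)]+O(|z|^3),$$
where

**(10)** $\qquad\phi_0(z)=\gamma_-z^2/2$ for $z\le0$, $\qquad\phi_0(z)=\gamma_+z^2/2$ for $z\ge0$.

The numbers $q_i$, $B$, $U_0(x_0)$, and $\gamma_\pm$ are fixed rational functions of the values of $u,u',u''$ at $y_1,y_2$.

*Proof.* Put $w_i=y_i/(2x_0)$ and $v_i=(x_0-y_i)/y_i$. Then $q_iy_iu'(y_i)=Bw_i$, $\sum w_i=1$, and $\sum w_iv_i=0$.

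With initial wealth $x_0(1+z)$ and $\pi=1-\tau$, the terminal wealths are $y_i(1+z)(1+\tau v_i)$. By Taylor's formula the expected utility is
$$\sum q_iu(y_i)+B\Big[z-\tfrac12(\sigma_0z^2+2\sigma_1z\tau+\sigma_2\tau^2)\Big]+O(|z|^3+\tau^3),$$
where $\sigma_j=\sum_i w_ir(y_i)v_i^j$. Here $\sigma_1=w_1v_1[r(y_1)-r(y_2)]\ne0$. Also $\sigma_1^2<\sigma_0\sigma_2$ by the Cauchy-Schwarz inequality, since $v_1\neq v_2$.

For a large constant $K$ and small $z\ne0$, the choice $\tau=K|z|$ is worse than $\tau=0$. By concavity the optimal $\tau$ is therefore $O(|z|)$. The minimum of the quadratic form over $\tau\ge0$ is $\sigma_0z^2$ if $\sigma_1z\ge0$, and it is $(\sigma_0-\sigma_1^2/\sigma_2)z^2$ otherwise. These two coefficients are the numbers $\gamma_\pm$. ∎

The second ingredient turns programs into markets. Fix $\Gamma$ so that $\gamma_-$, $\gamma_+$, and $|\gamma_+-\gamma_-|$ lie in $(1/\Gamma,\Gamma)$. Consider a program $(\xi_j,c_j)$, $1\le j\le n$, with $|\xi_j|\le D$ and $c_j\le D$, where $D\ge1$.

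For $\eta>0$, form a market whose last period is that of Lemma (9). Let the $j$th period before the last have return $\eta\xi_j+\eta^2c_j$. Let $U_j$ be the long-only value function with $j+1$ periods remaining, and define $F_j$ by
$$U_j(x_0(1+\eta x))=U_0(x_0)+B\,[\eta x-\eta^2F_j(x)].$$

**(11) Lemma.** Let $\psi_0\in\mathcal K$ have the form (10), with coefficients within $\epsilon$ of $\gamma_\pm$. Let $\psi_j$ be its image under the first $j$ steps, and put $W=(4n+1)D$. If $\eta W$ is sufficiently small, then
$$|F_n-\psi_n|=O(\eta W^3+\epsilon W^2)\quad\text{on }[-D,D].$$
The constants depend only on $u$.

*Proof.* Lemma (9) gives this bound for $|F_0-\psi_0|$ on $[-W,W]$. The dynamic programming equation for $U_j$ is equivalent to
$$F_j(x)=\min_{0\le h\le1}\{EF_{j-1}(x')-(1+\eta x)c_jh\},\qquad x'=x+h(1+\eta x)(\xi_j+\eta c_j).$$
If $|x|\le W$ and $\eta W\le1$, then
$$|x'-x|\le4D,\qquad|x'-x-h\xi_j|\le3\eta WD,\qquad|\eta xc_jh|\le\eta WD.$$
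By (6c), $|\psi_j'(x)|\le\Gamma(|x|+jD)\le2\Gamma W$ on $[-W,W]$. Now compare with (5). Each step shrinks the interval of approximation by $4D$ at each end and adds $O(\eta W^2D)$ to the error. Since $nD\le W$, the result follows. ∎

The third ingredient says that programs can evaluate quantified Boolean formulas. Deciding the truth of these is PSPACE-complete (Stockmeyer and Meyer, 1973). Its proof occupies the next section.

**(12) Proposition.** Fix $\Gamma$. From a quantified Boolean formula one can compute in polynomial time integers $n\le\rm poly$ and $D\le2^{\rm poly}$ with the following property. Given rationals $\gamma_\pm$ with $\gamma_-,\gamma_+,|\gamma_+-\gamma_-|\in[1/\Gamma,\Gamma]$, one can compute in polynomial time a program of $n$ steps and rationals $x_*,\vartheta$ such that:

(a) each $\xi_j$ takes at most four values, $|\xi_j|\le D$, $c_j\le D$, and $|x_*|\le D-1$;

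(b) the image $\psi$ of (10) under the program satisfies $\psi'(x_*)\le\vartheta-1/D$ if the formula is true, and $\psi'(x_*)\ge\vartheta+1/D$ if it is false.

*Proof of Theorem (7).* Suppose an oracle for the long-only problem is given. A one-period market with mean return zero has value $u(x)$, so the oracle evaluates $u$. Since $u$ is $C^3$ near $y_1$ and $y_2$, finite differences then give all the numbers in Lemma (9) to any polynomial number of digits.

Given a formula, compute $n$ and $D$, and put $y=1/(4\Gamma D)$. Choose $\epsilon=2^{-\rm poly}$, approximate $\gamma_\pm$ by rationals within $\epsilon$, and compute the program of Proposition (12). Then choose $\eta=2^{-\rm poly}$. These choices can be made so that the error in Lemma (11) is at most $y/(8D)$, and so that each return exceeds $-1$ and takes both signs.

Round the $q_i$ to rationals, keeping $q_2>q_1$. This changes $U_0$ near $x_0$, and hence the relevant values of $U_n$, by at most a constant times the rounding error. Two oracle calls therefore give $\psi(x_*)$ and $\psi(x_*+y)$, each within $y/(4D)$. Their difference quotient is within
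$$\Gamma y+\frac1{2D}<\frac1D$$
of $\psi'(x_*)$. Comparison with $\vartheta$ decides the formula.

Every market used has nonnegative mean returns and at most four outcomes per period. Lemma (4) thus gives the assertion for (1). ∎

## 4. Construction of the Program

This section proves Proposition (12). Steps will be described by their effect on derivatives. The translations that accompany averaging commute with all steps, so they can be collected at the end and absorbed into $x_*$. All constants, including those implied by $O(\cdot)$, depend only on $\Gamma$.

**A Boolean recursion.** Put the formula in prenex form and write its quantifier-free part with NAND gates. A gate with inputs $a,b$ has output $o$ exactly when $a+b+2o-s=2$ for some bit $s$. Add an equation saying that the final output is 1, and quantify all the new bits existentially and innermost.

The two sides of each equation differ by at most 3. Hence the system is equivalent to the sum of its equations with weights $1,4,4^2,\dots$. The formula becomes a quantified equation $\sum n_jz_j=n_0$ in bits $z_j$.

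Let $N$ be a power of two, and let $f_0$ be the indicator of $\{-N,\dots,N-1\}$ on $\mathbb Z$. Consider recursions

**(13)** $\qquad f_t(i)=1-f_{t-1}(i+a_{t1})\,f_{t-1}(i+a_{t2}),\qquad1\le t\le m.$

Take $(a_{11},a_{12})=(-N,N-1)$, so that $f_1$ is the indicator of $i\ne0$. The pair $(0,0)$ negates a function, and it next produces the indicator of $i=0$.

The pair $(0,n_j)$ followed by negation sends $f$ to $f(i)\wedge f(i+n_j)$. Preceded by negation, it sends $f$ to $f(i)\vee f(i+n_j)$. Treating the quantifiers from the inside out, one obtains a recursion for which $f_m(-n_0)$ is the truth value of the formula.

The number $m$ does not depend on $N$. Choose $N\ge2\sum_{j\ge0}|n_j|+3m+1$. The arguments needed in (13) form the sets $I_m=\{-n_0\}$ and $I_{t-1}=(I_t+a_{t1})\cup(I_t+a_{t2})$. They satisfy
$$I_t\subset[-N/2,N/2]\quad(t\ge1),\qquad I_0\subset[-2N,2N].$$

Let $M\ge100N$ be a large integer, to be chosen below. Put $M_0=0$ and $M_t=10^tM$ for $t\ge1$. The function $f_t$ will be stored near the point $M_t$.

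**Slope jumps of both signs.** Put $\gamma=(\gamma_++\gamma_-)/2$, $d=(\gamma_+-\gamma_-)/2$, and $S=20M_m$. Apply to (10) the step with $\xi=\pm S$, equally likely, and $c=\gamma S^2$. For $|x|\le hS$ one has $\Psi(x,h)=S(\gamma hS+dx)$. Since $|d|<\gamma$, Lemma (6) shows that for $|x|\le S/2$ the minimizer and the new derivative are
$$h=1-\frac{(dx)^+}{\gamma S},\qquad g(x)=\gamma x+dS-\frac d\gamma(dx)^+.$$
Thus the slope of $g$ jumps by $-d|d|/\gamma$ at zero.

On the half-line $dx\le0$ one has $\Psi(x,1)\le c$, so there $g(x)=[\phi_0'(x+S)+\phi_0'(x-S)]/2$. Thus the slope also jumps by $d$ at $-S\operatorname{sgn}d$.

These two jumps have opposite signs. Denote them by $J_+>0$ and $-J_-<0$, and their locations by $z_+$ and $z_-$. On either side of each location, $g$ is affine for a distance $S/2$.

**The initial pattern.** Put $\mu=(2/J_++2/J_-)^{-1}$, which lies between positive constants. One averaging step replaces $g(x)$ by
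$$\frac\mu{J_-}g(z_-+x+\tfrac12)+\frac{2\mu}{J_+}g(z_++x-\tfrac12)+\frac\mu{J_-}g(z_-+x-\tfrac32).$$
For $|x|\le7M_m$ this equals $\lambda_0+\lambda x-\mu\Lambda(x)$. Here $\lambda_0$ and $\lambda$ are computable rationals, $\lambda\in[1/\Gamma,\Gamma]$, and
$$\Lambda(x)=(1-|x-\tfrac12|)^+.$$
Observe that $\Lambda(0)=\Lambda(1)=1/2$, with slope $1$ at the first point and $-1$ at the second.

Let $Y$ be the set of numbers $2i+\sum_{t\in I}M_t$, where $-N\le i<N$ and $I\subset\{1,\dots,m\}$. The uniform distribution on $Y$ is the law of a sum of $m+\log_2(2N)$ independent two-valued variables. That many averaging steps therefore produce the derivative $\lambda_0+\lambda x+e_0(x)$ for $|x|\le5M_m$, where

**(14)** $\qquad e_0(x)=-\beta\sum_{y\in Y}\Lambda(x-y),\qquad\beta=\dfrac{\mu}{2^{m+1}N}.$

Take $N$ large enough that $\beta\le1/(30\Gamma)$.

The remaining steps have total reach less than $3M_m$, and their result will be read at $M_m-2n_0$. One may therefore suppose that the derivative has the above form on the whole line. This extension introduces no new slopes, so it still comes from a function in $\mathcal K$.

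**The gates.** There is one further step for each $t=1,\dots,m$. Put $p=M_m^{-3}$. For step $t$, write
$$s=M_t-M_{t-1},\qquad s_l=s-2a_{tl}\quad(l=1,2).$$
Then $s\ge10M$ and $0.99\le s_l/s\le1.01$. Let $\xi$ take the values $2,-3,-s_1,-s_2$ with probabilities $p_+,p_-,p,p$. The numbers $p_\pm$ are determined by the requirements of total mass one and mean zero:
$$p_++p_-=1-2p,\qquad 2p_+-3p_-=\nu,\qquad\text{where }\nu=p(s_1+s_2).$$
Thus $p_+=3/5+O(1/M)$ and $p_-=2/5+O(1/M)$.

The two rare outcomes read the data stored near $M_{t-1}$. They enter the first order condition with weight about $ps$, but they enter the average in (6c) only with weight $p$. This lets the old data control the decision while contributing very little directly to the new derivative.

Starting from $\alpha_0=L_0=A_0=\beta/2$ and $\beta_0=\beta$, define
$$\chi=2p_++3p_-,\qquad\kappa=4p_+(\lambda-\beta_{t-1})+9p_-(\lambda+\beta_{t-1}),\qquad\varepsilon_t=\frac{psA_{t-1}}{2\kappa},$$
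$$\alpha_t=(1-2p)\alpha_{t-1},\qquad L_t=\alpha_t+2pL_{t-1},$$
$$\beta_t=(p_+-p_-)\beta_{t-1},\qquad A_t=\chi\beta_{t-1}\varepsilon_t.$$
The step is completed by the choice
$$c=\lambda E\xi^2+\nu(L_{t-1}-\alpha_{t-1})-\tfrac12psA_{t-1}.$$
For large $M$, one has $c>0$ and $2\le\chi\le3$, the number $\kappa$ lies between positive constants, and

**(15)** $\qquad\beta/4\le\alpha_t\le L_t\le\beta/2,\qquad6^{-m}\beta\le\beta_t\le\beta,\qquad A_t\le A_{t-1}/10.$

Write the derivative after step $t$ as $\lambda_0+\lambda x+e_t(x)$. By Lemma (6), $e_t$ has Lipschitz constant at most $\Gamma$. Since $E\xi=0$, step $t$ satisfies

**(16)** $\qquad\Psi(x,h)=\lambda hE\xi^2+E[\xi e_{t-1}(x+h\xi)],\qquad e_t(x)=Ee_{t-1}(x+h\xi),$

where the second formula is evaluated at the minimizer.

**(17) Lemma.** One can choose $M\le2^{\rm poly}$, depending only on $\Gamma$ and the formula, so that the following hold for $0\le t\le m$.

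(a) For $t<k\le m$, $e_t$ vanishes on $[M_k/2,\,M_k-3N]$.

(b) For $t<k\le m$, integers $|j|\le2N-1-3t$, and $|y|\le pM/2$,
$$e_t(M_k+j+y)=-\alpha_t-(-1)^j\beta_ty.$$

(c) There is a $\delta_t\le1/100$ such that, for $i\in I_t$,
$$\big|e_t(M_t+2i)+L_t-A_t(1-f_t(i))\big|\le\delta_tA_t.$$

*Proof.* By (14), $e_0$ vanishes on $[M_k/4,\,M_k-2N-1]$. Whatever the minimizer may be, (16) shows that step $t$ shortens an interval of zeros by at most $2M_t$ on the left and 2 on the right. Since $2\sum_{t<k}M_t<M_k/4$ and $2m+1\le N$, this proves (a).

For $t=0$, parts (b) and (c) follow from (14), with $\delta_0=0$. Assume they hold for $t-1$.

To prove (b), let $x=M_k+j+y$ with $k>t$. Both points $x-s_l$ lie in the interval in (a). Hence (15), (16), and the induction hypothesis give
$$\begin{aligned}\Psi(x,1)-c&=-(-1)^j\chi\beta_{t-1}y-\nu L_{t-1}+\tfrac12psA_{t-1}\\&\le\beta p\Big(\frac{3M}2-\frac{1.98\,s}4+\frac s4\Big)<0.\end{aligned}$$
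So $h=1$. The shifts $2$ and $-3$ have opposite parity, and the second formula in (16) gives (b).

To prove (c), let $x=M_t+2i$ with $i\in I_t$. Then $x-s_l=M_{t-1}+2(i+a_{tl})$, so
$$e_{t-1}(x-s_l)=-L_{t-1}+A_{t-1}b_l,\qquad\big|b_l-(1-f_{t-1}(i+a_{tl}))\big|\le\delta_{t-1}.$$
Since $N\ge3m+1$, part (b) for $t-1$, with $k=t$, applies near $x+2$ and $x-3$. Substitution in (16) gives

**(18)** $\qquad\Psi(x,1)-c=psA_{t-1}\Big(\dfrac12-\dfrac{s_1}sb_1-\dfrac{s_2}sb_2\Big).$

Write the minimizer as $h=1-\varepsilon$. If $f_t(i)=1$, then one $b_l$ is at least $0.99$ and the other is at least $-0.01$. Thus (18) is negative and $\varepsilon=0$.

If $f_t(i)=0$, then $|b_1|,|b_2|\le\delta_{t-1}$, and (18) lies between zero and $psA_{t-1}$. By (15), $sA_{t-1}\le M_1A_0=5M\beta$. Since $E\xi^2\ge1$, Lemma (6b) yields
$$0<\varepsilon\le\Gamma psA_{t-1}\le5\Gamma\beta pM\le pM/6.$$
The points $x+2-2\varepsilon$ and $x-3+3\varepsilon$ therefore remain in the ranges covered by (b). These two outcomes contribute exactly $\kappa\varepsilon$ to $\Psi(x,1)-\Psi(x,1-\varepsilon)$. The rare outcomes contribute $O(ps^2\varepsilon)=O(\varepsilon/M)$. Equating the total with (18), one obtains

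**(19)** $\qquad\varepsilon=\varepsilon_t\,[1+O(\delta_{t-1}+1/M)].$

In both cases, (16), part (b), and the Lipschitz bound at the rare outcomes give
$$e_t(x)=-L_t+\chi\beta_{t-1}\varepsilon+O(pA_{t-1}+ps\varepsilon).$$
The two error terms are small relative to $A_t$, because
$$\frac{pA_{t-1}}{A_t}=\frac{2\kappa}{\chi\beta_{t-1}s},\qquad\frac{ps\varepsilon_t}{A_t}=\frac{ps}{\chi\beta_{t-1}},$$
and both ratios are $O(6^m/(\beta M))$. In view of (19), the estimate in (c) holds with
$$\delta_t=C\Big(\delta_{t-1}+\frac{6^m}{\beta M}\Big)$$
for a constant $C\ge1$. Consequently $\delta_t\le(2C)^m6^m/(\beta M)$. Since $\beta$ is at least a constant times $2^{-m}/N$, a choice $M=2^{\rm poly}$ keeps every $\delta_t$ below $1/100$. ∎

*Proof of Proposition (12).* Before accounting for the translations, put
$$x_*=M_m-2n_0,\qquad\vartheta=\lambda_0+\lambda x_*-L_m+A_m/2.$$
By (17c), the final derivative at $x_*$ is at most $\vartheta-A_m/4$ if the formula is true. It is at least $\vartheta+A_m/4$ if the formula is false.

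Each ratio $A_t/A_{t-1}$ is at least a constant times $6^{-m}\beta pM$. Hence $A_m\ge2^{-\rm poly}$, uniformly in $\gamma_\pm$. Every $|\xi_j|$, every $c_j$, and the translated point $x_*$ are $O(M_m^2)$. A suitable $D$ can therefore be computed from $\Gamma$ and the formula alone.

There are $n=2+2m+\log_2(2N)$ steps, and each has at most four outcomes. Finally, the displayed recurrences produce rationals of polynomial length. ∎

## 5. Upper Bounds and the Case of Complete Markets

The upper bounds use standard methods. Part (b) below is the classical myopic solution, and part (c) is Pliska's procedure together with an estimate of its cost.

**(20) Proposition.** Suppose $u$ satisfies (2i) and is efficiently computable.

(a) Problem (1) can be solved in polynomial space.

(b) For logarithmic and power utilities, it can be solved in polynomial time.

(c) For complete markets, it can be solved in polynomial time with a #P oracle.

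*Proof.* By (3), one may allow zero wealth and replace $u$ by $\bar u(y)=u(\theta x+(1-\theta)y)$, with $\theta=2^{-\rm poly}$. By (2i) and concavity, $\bar u$ has a Lipschitz constant $L\le2^{\rm poly}$ on $[0,\infty)$. The corresponding value functions $\bar V_t$ are concave and nondecreasing, with $\bar V_t(y)-\bar V_t(0)\le LGy$. They therefore have Lipschitz constant $LG$.

A concave Lipschitz function on an interval can be maximized by repeated trisection. If its values are known within $\epsilon$, concavity shows that discarding the apparently worse outer third loses at most $2\epsilon$. Here polynomially many trisections suffice, so the evaluations need only logarithmically many more digits than the answer.

For (a), apply this search recursively to
$$\bar V_{t-1}(y)=\max_\pi E\bar V_t(y(1+\pi R_t)),$$
where $\pi$ ranges over the compact interval that keeps wealth nonnegative. The recursion has depth $T$, and each level stores polynomially many bits.

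For (b), homogeneity gives $V(x)=u(xk_1\cdots k_T)$, where $k_t\in[1,G]$ is the certainty equivalent of period $t$ for unit wealth. Each $k_t$ is found by solving a one-period problem and inverting $u$ by bisection.

For (c), let $P(\omega)$ be the probability of scenario $\omega$, and let $Q(\omega)$ be its martingale probability. Completeness and Lagrange duality give
$$\bar V_0(x)=\min_{k\ge0}\Big\{kx+\sum_\omega\ \max_{0\le y\le x/Q(\omega)}\big[P(\omega)\bar u(y)-kQ(\omega)y\big]\Big\}.$$
It suffices to consider $k\le L\max(P/Q)\le2^{\rm poly}$. Each inner maximum can be found to polynomially many digits in polynomial time, and the oracle adds the rounded terms. Trisection in $k$ completes the computation. ∎

The proof of (c) uses only that $P(\omega)$ and $Q(\omega)$ are positive rationals computable in polynomial time. It thus covers fictitious completions with such state prices, even path-dependent ones.

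**(21) Corollary.** Suppose $u$ satisfies Assumption (2) and is efficiently computable.

(a) If (1) can be solved in polynomial time with an oracle for these complete-market problems, then $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P}$.

(b) If every instance has a $2^{-\ell}$-optimal strategy whose fractions are computed from the history by a Boolean circuit of polynomial size, then $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}^{\#\mathrm P}}$.

*Proof.* Part (a) follows from (7) and (20c).

For (b), clip the fractions produced by any circuit so that wealth is nonnegative. The resulting $E\bar u(X_T)$ is at most $V(x)$, and it can be approximated with a #P oracle. By the hypothesis and (3), its maximum over circuits of polynomial size approximates $V(x)$. This maximum is found by bisection with an $\mathrm{NP}^{\#\mathrm P}$ oracle. Theorem (7) now applies. ∎

## 6. Example: Exponential Utility

Take $u(x)=-e^{-x}$. If negative wealth is permitted, as in Pliska (1984), the maximum expected utility is
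$$-e^{-x}\prod_{t=1}^T\min_{h\in\mathbb R}Ee^{-hR_t}.$$
The problem thus separates into $T$ one-dimensional problems, whether or not the market is complete.

Now require positive wealth. Since $r(y)=y$, Assumption (2) holds with $y_1=1$ and $y_2=3$. In Lemma (9) one has $x_0=2$, returns $\pm1/2$, and $q_2/q_1=e^2$. Moreover,
$$(w_1,w_2)=(\tfrac14,\tfrac34),\qquad(v_1,v_2)=(1,-\tfrac13),\qquad(\sigma_0,\sigma_1,\sigma_2)=(\tfrac52,-\tfrac12,\tfrac12).$$
Hence $\gamma_-=5/2$ and $\gamma_+=2$. In other words, the relative risk aversion of the value function drops from $5/2$ to $2$ at the wealth where the borrowing limit ceases to bind. This one jump is all the construction needs, and the problem is PSPACE-complete.

The same conclusion holds for $\log(1+x)$, for $\log x+\sqrt x$, and for the truncated quadratic utility $-((1-x)^+)^2$.

## 7. Concluding Remarks

The lower bound rules out running times polynomial in the size of the market and in $\log(1/\epsilon)$, where $\epsilon$ is the permitted error, unless $\mathrm P=\mathrm{PSPACE}$. It does not rule out times polynomial in $1/\epsilon$, which Halman et al. (2009) obtain for a related one-dimensional convex problem. It is also a worst-case statement, and the constructed returns range over many orders of magnitude.

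Three cases are not settled here: identically distributed returns, continuous price processes, and utilities on the whole line with no solvency or borrowing restriction. In the last case a rare crash no longer imposes a sharp limit on positions. Exponential utility shows that the list of tractable utilities is then different, and it would be interesting to determine that list.
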